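# Inheritance of discrete stability in additive decompositions of weakly coercive problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when every stable discretization of a weakly coercive form $B$ is also stable for a second weakly coercive form $C$. Solvers based on additive decomposition rely on this property, with $C$ a summand of $B$. The forms act on a product of real separable Hilbert spaces, each factor is discretized separately, and $B$ is assumed to have a stable discretization and no one-way couplings between the factors. We prove that stability is inherited if and only if the forms satisfy certain relative Gårding inequalities. For one factor and an essentially indefinite $C$, this forces $C$ to be a multiple of $B$ or of its adjoint, up to a compact operator. For differential systems with continuous coefficients posed in $H^1_0$ and $L^2$, and discretizations with the discrete commutator property, pointwise versions of the assumptions lead to a test on the principal symbols. An application to the Oseen equations identifies the generalized Stokes forms with continuous coefficients that are stable with every inf-sup stable velocity-pressure pair.

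**Keywords:** Additive decomposition, weakly coercive problems, inf-sup condition, Gårding inequality, Oseen equations, mixed finite elements.

## 1. Introduction

We give a necessary and sufficient condition for a weakly coercive form $C$ to inherit the stable discretizations of another such form $B$. The analysis has three parts. The first traces any loss of stability for $C$ to a weakly null sequence. The second decides whether this sequence can be embedded in spaces on which $B$ remains stable. The third converts the obstructions to such an embedding into inequalities that involve only the two continuous forms.

The question comes from the optimization-based decomposition of Bochev and Ridzal [1]. They write $B=B_1+B_2$ with weakly coercive summands, select spaces that are stable for $B$, and solve the discrete problem by inverting the matrices of $B_1$ and $B_2$. The proof of [1, Lemma 3] asserts that such spaces are automatically stable for both summands. This is true for the Oseen splitting and the Galerkin spaces used there, but it fails in general. Section 6.3 gives a splitting of the same equations for which a standard element makes the matrix of $B_1$ singular. It is therefore natural to ask which summands have the property.

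Our answer, Theorem 1, concerns forms on a product of $m$ real Hilbert spaces, discretized factor by factor. It assumes that $B$ has a stable discretization and no one-way couplings, in the sense of Section 2. The theorem has three main consequences. First, when inheritance fails, every stable discretization of $B$ becomes a counterexample after the addition of at most $3m^2$ basis functions per level. Second, inheritance is rigid. For Petrov–Galerkin schemes it holds only if $C=cB+K$ with $K$ compact. For $m=1$ and essentially indefinite $C$, the only further possibility is $C=cB^*+K$. Third, the theorem has a local version for spaces that share the superapproximation property of finite elements. For systems with continuous coefficients posed in $H^1_0$ and $L^2$, this version reduces to matrix inequalities for the symbols.

The closest earlier result is the theorem of Markus [2] and of Arendt, Chalendar and Eymard [3]. It says that Galerkin's method for an invertible operator converges for every asymptotically dense sequence of subspaces exactly when the operator is coercive up to a scalar factor and a compact perturbation. Chandler-Wilde and Spence [4] showed that a divergent sequence can be interlaced with any prescribed nested one. For subspaces that respect a splitting into two factors, Lewin and Séré [5] located the spurious eigenvalues of a self-adjoint operator.

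These results concern a single operator and ask whether all discretizations in a class are good. In our terms this is the case $B=I$. They do not compare forms which, like saddle-point forms, have both stable and unstable discretizations, and we know of no earlier characterization of that kind.

Several of our tools are borrowed. We work in Calkin's representation [6], and we enlarge subspaces by weakly null vectors as in [2, 4, 5]. The convexity argument in Lemma 3 is the one behind the lossless S-procedure [7] and the convexity of joint essential numerical ranges [8]. Lemma 5 is a local principle of the kind treated in [9]. The main new step is the completion result in Lemma 2, whose proof adapts the augmenting paths of combinatorial matrix theory [10].

Section 2 fixes the setting and Section 3 proves the characterization. Section 4 treats Galerkin and Petrov–Galerkin schemes for one unknown, Section 5 derives the symbol test, and Section 6 applies it to the Oseen equations.

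## 2. Abstract setting

Let $V=V_1\times\dots\times V_m$ be a product of real, separable, infinite-dimensional Hilbert spaces, which we call *fields*. Let $\Pi_i$ be the orthogonal projection onto $V_i$. For $S\subset\{1,\dots,m\}$ set $\Pi_S=\sum_{i\in S}\Pi_i$ and $V_S=\Pi_SV$. A vector is *pure* if it lies in one field. A *product subspace* is a subspace invariant under every $\Pi_i$. A *scaling* is an operator $D=\sum_iD_i\Pi_i$ with real, possibly zero, coefficients $D_i$.

We identify a continuous bilinear form with its operator, $B(u,v)=(Bu,v)$. Weak coercivity means that this operator is invertible. Throughout, $B$ and $C$ are weakly coercive. The inf-sup constant of $B$ on a finite-dimensional subspace $W\neq\{0\}$, with orthogonal projection $P_W$, is

$$\gamma(B,W)=\min_{u\in W,\ \|u\|=1}\|P_WBu\|=\gamma(B^*,W).\tag{1}$$

A *discretization* is a sequence of nonzero finite-dimensional product subspaces $V^n$ whose orthogonal projections $P^n$ converge strongly to $I$. It is *stable* for $B$ if $\liminf_n\gamma(B,V^n)>0$.

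To treat arbitrary spaces and spaces of finite element type together, we fix $d\ge0$ bounded operators $X_1,\dots,X_d$. In the applications they are multiplications by the coordinates.

**Assumption 1.** *Each $X_k$ commutes with every $\Pi_i$. The operators $X_k-X_k^*$ and the commutators $[X_k,X_l]$, $[X_k,B]$, $[X_k,C]$ are compact.*

A discretization is *local* if it has the discrete commutator property [11]

$$\|(I-P^n)X_kP^n\|\to0,\qquad k=1,\dots,d.\tag{2}$$

A sequence $(u_n)$ *concentrates at* $x\in\mathbb R^d$ if $u_n\rightharpoonup0$ and $(X_k-x_k)u_n\to0$ for all $k$. For $i\ne j$ we write $i\to j$ *at* $x$ if $\Pi_jBu_n\not\to0$ for some sequence in $V_i$ that concentrates at $x$.

**Assumption 2** (no one-way couplings). *If $i\to j$ at $x$, then a directed path of arrows at $x$ leads from $j$ back to $i$.*

This holds if $m=1$. By (4) below, it also holds if $\Pi_iB\Pi_j=\pm(\Pi_jB\Pi_i)^*$ up to compact operators for all $i\neq j$, as in the usual mixed formulations.

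The case $d=0$ is the unrestricted problem. There is then a single point $x$, every discretization is local, and concentration means weak convergence to zero. Moreover, $i\to j$ means that $\Pi_jB\Pi_i$ is not compact.

## 3. Inheritance of discrete stability

By a *triple* $(B^\sharp,D,E)$ we mean a choice of $B^\sharp\in\{B,B^*\}$ and two scalings $D,E$. Let $x\in\mathbb R^d$ and let $S$ be a nonempty set of fields. A triple is a *certificate for* $(x,S)$ if $D\Pi_S\ne0$ and, for every $\varepsilon>0$, there are a scaling $T$, a compact operator $K$ and a number $\tau\ge0$ such that

$$\|(B^\sharp D-EC)u\|^2\le\varepsilon\|u\|^2+C(u,Tu)+\|Ku\|^2+\tau\sum_{k=1}^d\|(X_k-x_k)u\|^2\qquad\forall u\in V_S.\tag{3}$$

We call (3) a *relative Gårding inequality*. We will show that inheritance is equivalent to the existence of certificates.

**Remark 1.** *For $d=0$, $m=1$, $D=I$ and $E=0$, condition (3) is the usual Gårding inequality for $C$ or $-C$. In general the energy $C(u,Tu)$ has to control only a discrepancy between the two forms.*

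### 3.1. Weakly null sequences

Fix a free ultrafilter $\omega$ on $\mathbb N$. Let $\mathcal V$ be the space of weakly null sequences in $V$, modulo those with $\lim_\omega\|u_n\|=0$. It carries the inner product $(u,v)=\lim_\omega(u_n,v_n)$. Bounded operators on $V$ act termwise on $\mathcal V$. This action respects adjoints, and an operator acts as zero exactly when it is compact.

Let $\mathfrak A$ be the unital algebra generated by $B$, $C$, the $\Pi_i$, the $X_k$ and their adjoints. By Assumption 1, the space

$$\mathcal V_x=\{u\in\mathcal V:\ X_ku=x_ku,\ k=1,\dots,d\}$$

is invariant under $\mathfrak A$. Passing to subsequences, and taking $w=\Pi_jBv$ for the forward implication, we see that for $i\ne j$

$$i\to j\text{ at }x\iff B(v,w)\ne0\ \text{ for some }v\in\Pi_i\mathcal V_x,\ w\in\Pi_j\mathcal V_x.\tag{4}$$

We also fix finite-rank orthogonal projections $Q_j$ on $V$ that converge strongly to $I$, and set

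$$\pi_j(u)=\|Q_ju\|^2+\sum_k\|(X_k-x_k)u\|^2 .$$

A bounded sequence with $\pi_j(u_j)\to0$ concentrates at $x$, and so represents an element of $\mathcal V_x$.

The first lemma duplicates vectors of $\mathcal V$ without creating interactions.

**Lemma 1.** *Let $W,Y\subset\mathcal V$ be finite-dimensional. There is a linear map $v\mapsto\tilde v$ from $W$ to $\mathcal V$ such that*

$$(A\tilde v,\tilde w)=(Av,w),\qquad(A\tilde v,y)=(Ay,\tilde v)=0\tag{5}$$

*for all $v,w\in W$, $y\in Y$ and $A\in\mathfrak A$.*

*Proof.* Let $A_1,A_2,\dots$ span $\mathfrak A$. Choose bases $v^i$ of $W$ and $y^j$ of $Y$, with representing sequences. For each $n$ choose $\ell=\ell(n)\ge n$ such that

$$|(A_sv^i_\ell,v^j_\ell)-(A_sv^i,v^j)|<1/n,\qquad|(A_sv^i_\ell,y^j_n)|<1/n$$

for all $i,j$ and all $s\le n$. The first group of conditions holds on a set in $\omega$, and the second holds for all large $\ell$, so the choice is possible. Let $\tilde v^i$ be the class of $(v^i_{\ell(n)})_n$, and extend linearly. Since $\mathfrak A$ is closed under adjoints, (5) follows. $\square$

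We call $\tilde v$ a *copy of $v$ away from* $Y$. Because $\|A\tilde v\|=\|Av\|$ for $A\in\mathfrak A$, copying preserves membership in $\mathcal V_x$ and in each $\Pi_S\mathcal V$.

### 3.2. Nondegenerate completion

A counterexample to inheritance must contain a bad trial vector for $C$, omit the test vectors that detect it, and keep $B$ nondegenerate. The next lemma shows that only the two evident obstructions can prevent this.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Let $U,Y\subset\mathcal V_x$ be mutually orthogonal finite-dimensional product subspaces, with $\dim\Pi_iU\le1$ for all $i$. Suppose that*

$$Bu\notin Y\quad\text{and}\quad B^*u\notin Y\qquad\forall u\in U\setminus\{0\}.\tag{6}$$

*Then $B$ is nondegenerate on some product subspace $W$ with $U\subset W\subset\mathcal V_x\cap Y^\perp$ and $\dim W\le3m^2$.*

*Proof.* By Assumption 2 the fields fall into strongly connected groups with no arrows between different groups. By (4), $B$ is block diagonal on $\mathcal V_x$ with respect to these groups. Hypothesis (6) passes to each group, and the resulting spaces can be added. We may therefore assume that a directed path leads from any field to any other.

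Set $H=\mathcal V_x\cap Y^\perp$. A *frame* is a finite-dimensional vector space $W=W_1\oplus\dots\oplus W_m$ with $\Pi_iU\subset W_i$, together with a linear map $\iota:W\to H$ that has the following two properties.

- It is the identity on $U$ and maps each $W_i$ into $\Pi_iH$.
- For $\beta(v,w)=B(\iota v,\iota w)$, the radicals $N_l=\{v:\beta(v,\cdot)=0\}$ and $N_r=\{w:\beta(\cdot,w)=0\}$ meet $U$ only in $0$.

The *defect* of the frame is $\dim N_l=\dim N_r$. If it is zero, then $\iota$ is injective and $B$ is nondegenerate on $\iota W$. We construct a frame and then lower its defect step by step.

*An initial frame.* Let $0\ne u\in U$. By (6), $w=Bu-P_YBu$ is a nonzero element of $H$, and $B(u,w)=\|w\|^2$. Since $H$ is a product subspace, it follows that the functionals $B(\cdot,w)$ with pure $w\in H$ span the dual of $U$. The same holds for the functionals $B(w,\cdot)$. Select a basis of the dual from each family and adjoin the corresponding vectors $w$ to $U$. With $\iota$ the inclusion, this gives a frame of dimension at most $3\dim U\le3m$. Its defect is at most $2m$, because $\operatorname{rank}\beta\ge\dim U$.

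Now take any frame of positive defect, and choose nonzero $l\in N_l$ and $r\in N_r$. Say that a functional on $W$ has *type* $i$ if it vanishes on $U$ and on every $W_j$ with $j\ne i$. Since $l,r\notin U$, there are functionals $\phi$ and $\psi$, of some types $i$ and $j$, with $\phi(l)=\psi(r)=1$.

*Case 1: some functional of a single type is nonzero on both $l$ and $r$.* Its kernel $W'$ contains $U$ and splits according to the fields. Because $W=W'+\mathbb Rr=W'+\mathbb Rl$, the radicals of $\beta$ on $W'$ are $N_l\cap W'$ and $N_r\cap W'$. Hence $W'$ is a frame of smaller defect.

*Case 2: there is no such functional.* Then $\phi(r)=\psi(l)=0$. Also $i\ne j$, since otherwise $\phi+\psi$ would fall under Case 1. Choose a path

$$i=i_0\to i_1\to\dots\to i_{p+1}=j,\qquad0\le p\le m-2.$$

Form $W'$ by adjoining to $W$ new basis vectors $g_1,\dots,g_p$, with $g_q$ placed in field $i_q$. Extend $\iota$, $\beta$, $\phi$ and $\psi$ by zero. For $1\le q\le p$ let $\phi_q$ be the coefficient of $g_q$. Put $\phi_0=\phi$, $\phi_{p+1}=\psi$, $g_0=l$ and $g_{p+1}=r$. Then $\phi_q$ has type $i_q$, and

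$$\phi_q(g_{q'})=\delta_{qq'},\qquad0\le q,q'\le p+1.$$

Let $\mathcal P$ be the set of forms $B(\jmath\,\cdot,\jmath\,\cdot)$ on $W'$, where $\jmath:W'\to\mathcal V_x$ is linear, respects the fields and vanishes on $U$. It is closed under multiplication by nonnegative numbers. It is also closed under addition: use $\jmath_1+\tilde\jmath_2$, where the range of $\jmath_2$ is copied away from that of $\jmath_1$. Thus $\mathcal P$ is a convex cone.

For every $s'\in\mathcal P$, the form $\beta+s'$ comes from a frame on $W'$. Indeed, use the map $\iota+\tilde\jmath$, with the copy taken away from $\iota W+Y$. The condition on the radicals persists because $s'$ vanishes whenever one of its arguments lies in $U$.

By (4), for each $q=0,\dots,p$ there are $v\in\Pi_{i_q}\mathcal V_x$ and $w\in\Pi_{i_{q+1}}\mathcal V_x$ with $B(v,w)=1$. Set $\alpha_q=B(w,v)$. Subtracting the forms of the two maps $\jmath_\pm=\phi_q(\cdot)v\pm\phi_{q+1}(\cdot)w$ and summing over $q$ shows that

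$$s=\sum_{q=0}^p\big(\phi_q\otimes\phi_{q+1}+\alpha_q\,\phi_{q+1}\otimes\phi_q\big)\in\operatorname{span}\mathcal P .$$

The matrix $[s(g_q,g_{q'+1})]_{q,q'=0}^p$ has ones on its diagonal, and its other entries vanish unless $q=q'+2$. Its determinant is therefore $1$.

Let $\rho=\operatorname{rank}\beta$, and select $\rho$ row vectors and $\rho$ column vectors on which $\beta$ has a minor $\Delta\neq0$. Append the rows $g_0,\dots,g_p$ and the columns $g_1,\dots,g_{p+1}$. These lie in the left and right radicals of $\beta$ on $W'$, respectively. Hence the enlarged minor of $\beta+ts$ equals

$$\Delta\,t^{p+1}+O(t^{p+2}).$$

The enlarged minor of $\beta+s'$ is thus a nonzero polynomial in $s'\in\operatorname{span}\mathcal P$. A convex cone has nonempty interior in its finite-dimensional span, so this polynomial is nonzero at some $s'\in\mathcal P$. The corresponding frame has dimension $\dim W+p$ and rank at least $\rho+p+1$, so its defect is smaller.

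After at most $2m$ steps the defect is zero. The dimension is then at most $3m+2m(m-1)\le3m^2$. $\square$

### 3.3. Relative Gårding inequalities

A product space that contains $u$ also contains each $\Pi_iu$. The candidates for bad trial vectors therefore form the cone

$$Z_x=\{u\in\mathcal V_x:\ C(u,\Pi_iu)=0,\ i=1,\dots,m\}.\tag{7}$$

The next lemma describes certificates in terms of this cone.

**Lemma 3.** *A triple with $D\Pi_S\ne0$ is a certificate for $(x,S)$ if and only if $R=B^\sharp D-EC$ vanishes on $Z_x\cap\Pi_S\mathcal V$.*

*Proof.* Applying (3) to representing sequences gives

$$\|Ru\|^2\le\varepsilon\|u\|^2+C(u,Tu)\qquad\forall u\in\Pi_S\mathcal V_x.\tag{8}$$

The last term vanishes on $Z_x$ and $\varepsilon$ is arbitrary. This proves necessity.

For the converse, consider the bounded set

$$\Sigma=\big\{\big(\|Ru\|^2,C(u,\Pi_1u),\dots,C(u,\Pi_mu)\big):\ u\in\Pi_S\mathcal V_x,\ \|u\|=1\big\}\subset\mathbb R\times\mathbb R^m .$$

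It is convex. If $\tilde v$ is a copy of $v$ away from $u$, then by (5) the unit vector $\sqrt\theta\,u+\sqrt{1-\theta}\,\tilde v$ realizes the convex combination of the images of $u$ and $v$.

It is also closed. Suppose that the images of unit vectors $u^j$ converge. From a sequence in $V_S$ representing $u^j$, select a term $u_j$ with $\pi_j(u_j)<1/j$ whose norm and image are within $1/j$ of those of $u^j$. The class of $(u_j)$ realizes the limit.

By hypothesis $\Sigma$ misses the closed ray $[\varepsilon/2,\infty)\times\{0\}$. If $\Sigma\neq\emptyset$, strict separation gives $\alpha\ge0$ and $t\in\mathbb R^m$ with

$$\alpha(\rho-\varepsilon/2)<t\cdot q\qquad\forall(\rho,q)\in\Sigma .$$

By compactness we may increase $\alpha$ slightly, and then normalize it to $1$. With $T=\sum_it_i\Pi_i$ we obtain

$$\|Ru\|^2<\varepsilon/2+C(u,Tu)\qquad\text{for all unit }u\in\Pi_S\mathcal V_x.\tag{9}$$

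If $\Sigma=\emptyset$, then (9) holds vacuously with $T=0$.

We claim that (3) holds with $K=\sqrt j\,Q_j$ and $\tau=j$ for some $j$. Otherwise there are unit vectors $u_j\in V_S$ with

$$\|Ru_j\|^2>\varepsilon+C(u_j,Tu_j)+j\,\pi_j(u_j).$$

Then $\pi_j(u_j)\to0$, and the class of $(u_j)$ contradicts (9). $\square$

Copying also allows us to replace triples that depend on a vector by a single triple.

**Lemma 4.** *Fix $x$. Certificates for $(x,S)$ exist for all nonempty $S$ if and only if every nonzero $u\in Z_x$ admits a triple with*

$$Du\ne0\quad\text{and}\quad B^\sharp Du=ECu.\tag{10}$$

*Proof.* Suppose that certificates exist. Given $u$, take a certificate for $S=\{i:\Pi_iu\ne0\}$. Then $Du\ne0$, and Lemma 3 gives (10).

Conversely, fix $S$. For $u\in\mathcal V$ define two linear subspaces of $\mathbb R^{2m}$ by

$$\Lambda(u)=\{(D,E):BDu=ECu\},\qquad\Lambda^*(u)=\{(D,E):B^*Du=ECu\}.$$

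Choose $u\in Z_x\cap\Pi_S\mathcal V$ that minimizes $\dim\Lambda(u)+\dim\Lambda^*(u)$. Let $v\in Z_x\cap\Pi_S\mathcal V$, and let $\tilde v$ be a copy of $v$ away from $u$. By (5), $u+\tilde v\in Z_x\cap\Pi_S\mathcal V$ and

$$\|A(u+\tilde v)\|^2=\|Au\|^2+\|Av\|^2\qquad\forall A\in\mathfrak A .$$

Hence $\Lambda(u+\tilde v)=\Lambda(u)\cap\Lambda(v)$, and likewise for $\Lambda^*$. Minimality gives $\Lambda(u)\subset\Lambda(v)$ and $\Lambda^*(u)\subset\Lambda^*(v)$.

If $u\ne0$, take a triple satisfying (10). If $u=0$, take $(B,I,0)$. In both cases $D\Pi_S\ne0$, and $B^\sharp D-EC$ annihilates every such $v$. By Lemma 3 the triple is a certificate. $\square$

### 3.4. Equivalence of inheritance and the inequalities

It remains to show that a loss of stability can be located at a point.

**Lemma 5.** *Suppose that a local discretization is not stable for $C$. Then there are a point $x$, indices $n_j\to\infty$ and unit vectors $u_j\in V^{n_j}$ such that $(u_j)$ concentrates at $x$ and $P^{n_j}Cu_j\to0$.*

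*Proof.* After passing to a subsequence, there are unit vectors $u_n\in V^n$ with $P^nCu_n\to0$. For each $v\in V$,

$$(Cu_n,v)=(P^nCu_n,v)+(Cu_n,(I-P^n)v)\to0 .$$

Since $C$ is invertible, $u_n\rightharpoonup0$. This settles the case $d=0$.

For $d>0$, let $\mathcal N\subset\mathcal V$ consist of the classes of weakly null sequences $v_n\in V^n$ with $P^nCv_n\to0$. It is a nonzero subspace. Given such a sequence, $v_n'=P^nX_kv_n$ represents $X_kv$, by (2). Since $CX_k-X_k^*C$ is compact,

$$P^nCv_n'=P^nX_k^*P^nCv_n+\big((I-P^n)X_kP^n\big)^*Cv_n+o(1)\to0 .$$

Thus $\mathcal N$ is invariant under the $X_k$. They extend to commuting bounded self-adjoint operators on its completion, so by the spectral theorem they have a joint approximate eigenvalue $x$.

Choose unit vectors $v^j\in\mathcal N$ with $\sum_k\|(X_k-x_k)v^j\|^2<1/j$. From the sequence defining $v^j$, select a term $u_j\in V^{n_j}$ with $n_j\ge j$ and

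$$\big|\|u_j\|-1\big|<1/j,\qquad\pi_j(u_j)<2/j,\qquad\|P^{n_j}Cu_j\|<1/j .$$

Normalizing these vectors completes the proof. $\square$

**Theorem 1.** *Let $B$ and $C$ be weakly coercive, let Assumptions 1 and 2 hold, and suppose that some local discretization is stable for $B$. The following are equivalent.*

*(a) Every local discretization that is stable for $B$ is stable for $C$.*

*(b) There is a certificate for $(x,S)$ for every $x\in\mathbb R^d$ and every nonempty $S\subset\{1,\dots,m\}$.*

*If (b) fails and numbers $\delta_n>0$ are given, then every local discretization $V^n$ that is stable for $B$ can be enlarged, by at most $3m^2$ pure vectors per level, to a local discretization $\hat V^n$ that is stable for $B$ and has $\gamma(C,\hat V^n)<\delta_n$.*

*Proof.* Assume (b), and suppose that a local discretization is stable for $B$ but not for $C$. Take $x$ and $(u_j)$ from Lemma 5, and let $u$ be the class of $(u_j)$. Since $\Pi_iu_j\in V^{n_j}$, we have $C(u_j,\Pi_iu_j)\to0$. Thus $u$ is a unit vector in $Z_x$, and Lemma 4 provides a triple satisfying (10). Scalings commute with $P^n$, so (1) gives

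$$\gamma(B,V^{n_j})\|Du_j\|\le\|P^{n_j}B^\sharp Du_j\|\le\|(B^\sharp D-EC)u_j\|+\|EP^{n_j}Cu_j\| .$$

Along $\omega$ the right side tends to zero, while the left side has a positive limit. This contradiction proves (a).

Now suppose that (b) fails. By Lemma 4 there are a point $x$ and a nonzero $u\in Z_x$ for which no triple satisfies (10). Set

$$U=\operatorname{span}\{\Pi_1u,\dots,\Pi_mu\},\qquad Y=\operatorname{span}\{\Pi_1Cu,\dots,\Pi_mCu\}.$$

These spaces are orthogonal by (7), and the failure of (10) is exactly (6). Let $W$ be the space given by Lemma 2. Then $\gamma(B,W)>0$. On the other hand $\gamma(C,W)=0$, because $u\in W$ and $Cu\in Y\perp W$.

Choose an orthonormal basis $w^j$ of $W$ consisting of pure vectors, and represent each by a sequence $(w^j_\ell)_\ell$ in its field. Let $V^n$ be local and stable for $B$. For fixed $n$ consider the product spaces

$$V^{n,\ell}=V^n+\operatorname{span}_j\{w^j_\ell\},$$

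spanned by an orthonormal basis of $V^n$ and the vectors $w^j_\ell$. Let $\ell$ tend to infinity along $\omega$. The Gram matrix of this system tends to the identity. Since $w^j_\ell\rightharpoonup0$, the matrices of $B$ and $C$ tend to the direct sums of their matrices on $V^n$ and on $W$. Therefore

$$\gamma(B,V^{n,\ell})\to\min\{\gamma(B,V^n),\gamma(B,W)\},\qquad\gamma(C,V^{n,\ell})\to0 .$$

Choose $\ell=\ell(n)$ so that the first quantity is within $1/n$ of its limit and the second is below $\delta_n$. We can also require that the Gram matrix be at least $\frac14I$ and that $\sum_{j,k}\|(X_k-x_k)w^j_\ell\|^2<n^{-2}$. Then $\hat V^n=V^{n,\ell(n)}\supset V^n$ is a discretization that is stable for $B$. Its projections satisfy

$$\|(I-\hat P^n)X_k\hat P^n\|\le2\|(I-P^n)X_kP^n\|+2/n,$$

so it is local. This proves the last assertion, and taking $\delta_n\to0$ shows that (a) fails. $\square$

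**Remark 2.** *The proof that (b) implies (a) does not use Assumption 2. With $D=E=I$ it gives the classical fact that invertible operators with a compact difference have the same stable discretizations.*

*For $d=0$ this extends the theorem to many one-way couplings. Grouping the fields into strongly connected components makes $B$ block triangular up to a compact operator. Suppose that each diagonal block is a compact perturbation of an invertible operator, and let $B_0$ be the direct sum of these invertible operators. Then $B$ is a compact perturbation of an invertible triangular operator with diagonal $B_0$. The compressions of that operator to product spaces are uniformly invertible exactly when those of $B_0$ are. Hence Theorem 1 applies with $B_0$ in place of $B$ in (3).*

## 4. Galerkin and Petrov–Galerkin discretizations

In this section $d=0$, and we write $Z$ for $Z_x$. For a single field, the answer depends on the convex hull $[\lambda_-,\lambda_+]$ of the essential spectrum of $\frac12(C+C^*)$.

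**Theorem 2.** *Let $m=1$, let $B$ and $C$ be weakly coercive, and suppose that $B$ has a stable discretization.*

*(i) If $0\notin[\lambda_-,\lambda_+]$, then $C$ inherits every stable discretization of $B$.*

*(ii) If $\lambda_-<0<\lambda_+$, then it does so if and only if $C-cB$ or $C-cB^*$ is compact for some $c\ne0$.*

*(iii) If $\lambda_-=0$ or $\lambda_+=0$, then it does so if and only if there are $c\in\mathbb R$ and $B^\sharp\in\{B,B^*\}$ such that $(B^\sharp-cC)u_n\to0$ whenever $u_n\rightharpoonup0$ and $(C+C^*)u_n\to0$.*

*Proof.* We may normalize a certificate so that $D=I$ and $E=cI$. For unit $u\in\mathcal V$ the values $C(u,u)$ lie in $[\lambda_-,\lambda_+]$, and Weyl sequences attain both endpoints.

In case (i), $Z=\{0\}$. In case (iii) the quadratic form is semidefinite on $\mathcal V$, so the Cauchy–Schwarz inequality gives $Z=\{u\in\mathcal V:(C+C^*)u=0\}$. Both statements now follow from Theorem 1 and Lemma 3.

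In case (ii), a certificate gives $\|(B^\sharp-cC)u\|^2\le\varepsilon+t\,C(u,u)$ for all unit $u\in\mathcal V$, by (8). The choices $C(u,u)=\lambda_\pm$ show that $-\varepsilon/\lambda_+\le t\le\varepsilon/|\lambda_-|$. Letting $\varepsilon\to0$, we find that $B^\sharp-cC$ vanishes on $\mathcal V$, so it is compact. Here $c\neq0$ because $B$ is invertible. The converse follows from Lemma 3 and Theorem 1. $\square$

Thus an essentially indefinite form with at least one stable discretization is determined by its stable discretizations, up to a factor, transposition and a compact term.

For $B=I$ the condition in (ii) cannot hold. The condition in (iii) cannot hold either, since it would give $\|u\|^2=c\,C(u,u)=0$ on $Z\ne\{0\}$. We recover the real case of the theorem in [2, 3].

The abstract framework of [1] allows different trial and test spaces $V_1$ and $V_2$. A *Petrov–Galerkin scheme* is a pair of asymptotically dense sequences $V_1^n\subset V_1$ and $V_2^n\subset V_2$ with equal finite dimensions. It is stable for a form if its inf-sup constants have a positive lower limit.

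**Theorem 3.** *Let $B,C:V_1\to V_2$ be bounded and invertible. Every Petrov–Galerkin scheme that is stable for $B$ is stable for $C$ if and only if $C-cB$ is compact for some $c\ne0$.*

*Proof.* On $V_1\times V_2$ define $\hat B(u_1,u_2)=(B^*u_2,Bu_1)$, and define $\hat C$ in the same way. Then $\gamma(\hat B,V_1^n\times V_2^n)$ is the inf-sup constant of the scheme if the two dimensions agree, and is zero otherwise. The self-adjoint operator $\hat B$ satisfies Assumption 2, and the spaces $V_1^n\times BV_1^n$ are stable for it. Hence Theorem 1 applies to $\hat B$ and $\hat C$.

The cone $Z$ of $\hat C$ contains $\Pi_1\mathcal V$. By Lemma 3, a certificate for $S=\{1\}$ makes $D_1B-E_2C$ compact with $D_1\ne0$. Then $E_2\ne0$ as well. Conversely, if $C-cB$ is compact, then $(\hat B,I,c^{-1}I)$ is a certificate for every $S$. $\square$

**Remark 3.** *For arbitrary trial and test spaces, the summands of $B=B_1+B_2$ therefore inherit stability only if $B_1=cB+K$ and $B_2=(1-c)B-K$. The conclusion of [1, Lemma 3], stability of the optimality system, nevertheless holds without inheritance. The coercivity estimate there uses only stability for $B$ and continuity of the summands. The inf-sup estimate follows from stability for $B$ and the identity*

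$$B^*\lambda_1=B_1^*\lambda_1+B_2^*\lambda_2+B_2^*(\lambda_1-\lambda_2).$$

*Inheritance is needed by the solver in [1, Section 5], which inverts the two discrete summands.*

## 5. Systems of differential equations

Let $\Omega\subset\mathbb R^d$ be a bounded, connected Lipschitz domain, with variable $y$. Let each field be $H^1_0(\Omega)^{\kappa_i}$ with inner product $(\nabla u,\nabla v)$, or $L^2(\Omega)^{\kappa_i}$, or its mean-zero subspace $L^2_0(\Omega)^{\kappa_i}$. Put $\kappa=\sum_i\kappa_i$. Field projections and scalings also act on $\mathbb R^\kappa$.

Let $G:V\to L^2(\Omega)^N$ be the isometry that replaces each $H_0^1$ field by its gradient. For $|\xi|=1$, let $J(\xi):\mathbb R^\kappa\to\mathbb R^N$ be the isometry that replaces the corresponding components $\zeta_i$ by $\zeta_i\otimes\xi$. A *differential system* and its *symbol* are given by

$$F=G^*\mathsf FG+K,\qquad f(x,\xi)=J(\xi)^T\mathsf F(x)J(\xi),\tag{11}$$

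where $\mathsf F\in C(\bar\Omega;\mathbb R^{N\times N})$ and $K$ is compact. Adjoints, linear combinations and products with scalings are again differential systems, with the corresponding symbols.

Let $X_k$ be multiplication by $y_k$, followed by subtraction of the mean in the $L^2_0$ fields. By Rellich's theorem $GX_k-y_kG$ is compact. Hence, modulo compact operators, $X_k=G^*y_kG=X_k^*$ and

$$X_kG^*\mathsf FG=G^*y_k\mathsf FG=G^*\mathsf FGX_k .$$

So Assumption 1 holds for any two differential systems. Lagrange elements of fixed degree on shape-regular simplicial meshes of size $h\to0$ are local, because superapproximation [11, 12] bounds the norms in (2) by $O(h)$.

**Theorem 4.** *Let $B$ and $C$ be weakly coercive differential systems with symbols $b$ and $c$, and let $B$ have a stable local discretization. Then $i\to j$ at $x\in\bar\Omega$ exactly when $i\ne j$ and $\Pi_jb(x,\cdot)\Pi_i\not\equiv0$. Suppose that these arrows satisfy Assumption 2.*

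*Every local discretization that is stable for $B$ is stable for $C$ if and only if the following holds. For each $x\in\bar\Omega$ and each nonempty $S$ there are $b^\sharp\in\{b,b^T\}$ and scalings $D,E$ with $D\Pi_S\ne0$ such that, for every $\varepsilon>0$, some scaling $T$ satisfies*

$$\big|\big(b^\sharp(x,\xi)D-Ec(x,\xi)\big)\zeta\big|^2\le\varepsilon|\zeta|^2+c(x,\xi)\zeta\cdot T\zeta\qquad\forall\,|\xi|=1,\ \zeta\in\Pi_S\mathbb R^\kappa.\tag{12}$$

*Proof.* If $(u_n)$ represents an element of $\mathcal V_x$, then $(y_k-x_k)Gu_n\to0$ in $L^2$ along $\omega$. For $x\notin\bar\Omega$ it follows that $\mathcal V_x=\{0\}$. At such points there are no arrows, and certificates exist by Lemma 3. For $x\in\bar\Omega$, continuity of $\mathsf F$ shows that any differential system $F$ acts on $\mathcal V_x$ as the frozen operator $F_x=G^*\mathsf F(x)G$. We compare this action with the symbol in two ways.

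First, fix a unit vector $\xi$. Choose $\chi_n\in C_c^\infty(\Omega)$ with unit $L^2$ norm and support within distance $1/n$ of $x$. Set

$$\theta_n=\sqrt2\,\lambda_n^{-1}\chi_n\sin(\lambda_n\xi\cdot y),\qquad\psi_n=\xi\cdot\nabla\theta_n .$$

If $\lambda_n$ grows fast enough, then $\|\psi_n\|_{L^2}\to1$ and $\nabla\theta_n-\xi\psi_n\to0$ in $L^2$. Each $\psi_n$ has mean zero.

For $\zeta\in\mathbb R^\kappa$, let $u_n$ have components $\zeta_i\theta_n$ in the $H^1_0$ fields and $\zeta_i\psi_n$ in the others. This sequence concentrates at $x$, and $Gu_n-\psi_nJ(\xi)\zeta\to0$. Denote its class by $\Phi\zeta$. Then $\Phi:\mathbb R^\kappa\to\mathcal V_x$ is a linear isometry that respects the fields, and

$$F(\Phi\zeta,\Phi\zeta')=f(x,\xi)\zeta\cdot\zeta',\qquad\text{hence}\qquad\|F\Phi\zeta\|\ge|f(x,\xi)\zeta|.\tag{13}$$

Second, extend $u\in V$ by zero and take its unitary Fourier transform. Let $\zeta_u(\xi)$ have components $\mathrm i|\xi|\hat u_i(\xi)$ in the $H^1_0$ fields and $\hat u_i(\xi)$ in the others. Then $\widehat{Gu}(\xi)=J(\xi/|\xi|)\zeta_u(\xi)$. With $f=f(x,\xi/|\xi|)$, Plancherel's theorem gives

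$$\|u\|^2=\int|\zeta_u|^2d\xi,\qquad F_x(u,v)=\int f\zeta_u\cdot\overline{\zeta_v}\,d\xi,\qquad\|F_xu\|^2\le\int|f\zeta_u|^2d\xi .\tag{14}$$

The inequality follows from the two identities by taking the supremum over unit $v$.

Applying (13) and (14) to $F=\Pi_jB\Pi_i$, and using (4), proves the description of the arrows.

If a triple is a certificate, then inserting $u=\Phi\zeta$ in (8) and using (13) gives (12). Conversely, apply (12) to the real and imaginary parts of $\zeta_u(\xi)$ and integrate. By (14) this gives the inequality in (8) for the frozen operators on $V_S$, and hence (8) itself. So $B^\sharp D-EC$ vanishes on $Z_x\cap\Pi_S\mathcal V$, and the triple is a certificate by Lemma 3. Theorem 1 completes the proof. $\square$

## 6. Application to the Oseen equations

### 6.1. Variational formulation

Let $\Omega$ be a Lipschitz polygon or polyhedron, so $d=2$ or $3$, and let $V=H^1_0(\Omega)^d\times L^2_0(\Omega)$. For $\nu>0$ and a bounded divergence-free field $\mathbf w$, the Oseen form is

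$$B(\mathbf u,p;\mathbf v,q)=a_0(\mathbf u,\mathbf v)-(p,\nabla\cdot\mathbf v)+(q,\nabla\cdot\mathbf u),\qquad a_0(\mathbf u,\mathbf v)=\nu(\nabla\mathbf u,\nabla\mathbf v)+(\mathbf w\cdot\nabla\mathbf u,\mathbf v),$$

with $L^2$ inner products on the right. The form $a_0$ is coercive and the divergence maps $H_0^1(\Omega)^d$ onto $L^2_0(\Omega)$. By Brezzi's theory [13], $B$ is weakly coercive. A discretization is stable for $B$ exactly when it is an *LBB pair*, meaning that

$$\liminf_n\ \inf_{q\in V_2^n}\ \sup_{\mathbf v\in V_1^n}\frac{(q,\nabla\cdot\mathbf v)}{\|q\|_{L^2}\|\nabla\mathbf v\|_{L^2}}>0 .$$

Taylor–Hood spaces on suitable shape-regular meshes form an LBB pair [13], and they are local. Assumption 2 holds with and without coordinate operators, because each off-diagonal block of $B$ is minus the adjoint of the other.

### 6.2. Summands that inherit stability

We consider the generalized Stokes forms

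$$C(\mathbf u,p;\mathbf v,q)=(\mathsf A\nabla\mathbf u,\nabla\mathbf v)-(p,\mathsf M:\nabla\mathbf v)+(q,\mathsf N:\nabla\mathbf u)+K(\mathbf u,p;\mathbf v,q).\tag{15}$$

Here the tensor $\mathsf A$ and the matrices $\mathsf M,\mathsf N$ are continuous on $\bar\Omega$, and $K$ is compact. Convection and reaction terms with bounded coefficients belong to $K$. Define a matrix $a(x,\xi)$ by $a(x,\xi)z\cdot z'=\mathsf A(x)(z\otimes\xi):(z'\otimes\xi)$. The symbols are

$$b=\begin{bmatrix}\nu I&-\xi\\ \xi^T&0\end{bmatrix},\qquad c=\begin{bmatrix}a(x,\xi)&-\mathsf M(x)\xi\\ (\mathsf N(x)\xi)^T&0\end{bmatrix}.$$

**Theorem 5.** *Let the form (15) be weakly coercive.*

*(i) Every local LBB pair is stable for $C$ if and only if*

$$a(x,\xi)z\cdot z\ne0\qquad\forall x\in\bar\Omega,\ |\xi|=|z|=1,\tag{16}$$

*and $\mathsf M=\mu I$, $\mathsf N=\eta I$ for scalar functions $\mu,\eta$ that vanish nowhere on $\bar\Omega$.*

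*(ii) Every LBB pair is stable for $C$ if and only if these conditions hold and $\mu,\eta$ are constant.*

*Proof.* (i) Suppose that every local LBB pair is stable for $C$, and apply Theorem 4. For $S=\{2\}$ and $\zeta=(0,1)$, the last term in (12) vanishes. Letting $\varepsilon\to0$ gives

$$\pm D_2\,\xi=E_1\mathsf M(x)\xi\qquad\forall\,|\xi|=1,\tag{17}$$

where $D_2\ne0$ and the sign is determined by $b^\sharp$. Hence $\mathsf M(x)$ is a nonzero multiple of $I$. The form $C^*$ has the same stable discretizations as $C$ and is of type (15), with $-\mathsf N$ in place of $\mathsf M$. So the same conclusion holds for $\mathsf N(x)$.

Next suppose that $a(x,\xi)z\cdot z=0$ for a unit vector $z$. For $S=\{1\}$ and $\zeta=(z,0)$, the last term in (12) again vanishes. Thus $\nu D_1z=E_1a(x,\xi)z$ with $D_1\ne0$. Taking the scalar product with $z$ gives $\nu D_1=0$, a contradiction. This proves (16).

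Conversely, assume the conditions. By connectedness and compactness, after replacing $C$ by $-C$ if necessary, we have $a(x,\xi)z\cdot z\ge\alpha|z|^2$ for some $\alpha>0$. For $T=t\big(\Pi_1+\mu(x)\eta(x)^{-1}\Pi_2\big)$ with $t>0$, and for $\zeta=(z,p)$, the coupling terms cancel:

$$c\zeta\cdot T\zeta=t\,a(x,\xi)z\cdot z\ge t\alpha|z|^2 .$$

Take $b^\sharp=b$ and

$$(D,E)=(\Pi_1,0)\ \text{ if }S=\{1\},\qquad(D,E)=(\Pi_2,\mu(x)^{-1}\Pi_1)\ \text{ if }2\in S.\tag{18}$$

Then $(bD-Ec)\zeta$ equals $(\nu z,\xi\cdot z)$ in the first case and $(-\mu(x)^{-1}a(x,\xi)z,0)$ in the second. Both are bounded by a multiple of $|z|$, so (12) holds for large $t$.

(ii) If every LBB pair is stable for $C$, the conditions in (i) hold. Theorem 1 without coordinate operators gives a certificate for $S=\{2\}$, so (8) holds on all of $\Pi_2\mathcal V$. Testing it with the vectors $\Phi(0,1)$ from (13) gives (17), now with $D_2$, $E_1$ and the sign independent of $x$. Hence $\mu$ is constant. The same argument for $C^*$ shows that $\eta$ is constant.

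Conversely, let $\mu$ and $\eta$ be constant, and normalize the sign of $C$ as above. Gårding's inequality for strongly elliptic systems with continuous coefficients provides $\alpha',\alpha''>0$ such that

$$(\mathsf A\nabla\mathbf u,\nabla\mathbf u)\ge\alpha'\|\nabla\mathbf u\|_{L^2}^2-\alpha''\|\mathbf u\|_{L^2}^2\qquad\forall\mathbf u\in H^1_0(\Omega)^d .$$

With $T=\Pi_1+\mu\eta^{-1}\Pi_2$ it follows that $C(u,Tu)\ge\alpha'\|\Pi_1u\|^2$ on $\mathcal V$. Therefore $Z\subset\Pi_2\mathcal V$. For both choices in (18), $BD-EC$ vanishes on $\Pi_2\mathcal V$. Lemma 3 and Theorem 1 complete the proof. $\square$

**Remark 4.** *The two summands in [1, Section 6.2] have $(\mathsf A,\mu,\eta)=(\sigma I,2,2)$ and $((\nu-\sigma)I,-1,-1)$, with $\sigma>\nu$. By Theorem 5, both are stable with every LBB pair. By Theorem 3, they inherit all stable Petrov–Galerkin schemes only when $\sigma=2\nu$.*

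### 6.3. Examples

The first example separates the two parts of Theorem 5. Let $\varrho\in C^1(\bar\Omega)$ be positive and not constant, and consider

$$(\nabla\mathbf u,\nabla\mathbf v)-(p,\nabla\cdot(\varrho\mathbf v))+(q,\nabla\cdot(\varrho\mathbf u)).$$

This form is weakly coercive, because multiplication by $\varrho$ is an isomorphism of $H^1_0(\Omega)^d$. It is of type (15) with $\mu=\eta=\varrho$. So it is stable with every local LBB pair, but not with every LBB pair.

The second example shows that failure occurs for standard elements. Let $\Omega$ be a simply connected polygon, let $\Theta\mathbf v=(v_2,-v_1)$, and write $\operatorname{rot}\mathbf v=\nabla\cdot\Theta\mathbf v$. Set

$$B_1(\mathbf u,p;\mathbf v,q)=\tfrac12a_0(\mathbf u,\mathbf v)-(p,\operatorname{rot}\mathbf v)+(q,\operatorname{rot}\mathbf u),\qquad B_2=B-B_1 .$$

The couplings of $B_1$ and $B_2$ are $\nabla\cdot\Theta\mathbf v$ and $\nabla\cdot(I-\Theta)\mathbf v$. Since $\Theta$ and $I-\Theta$ are invertible, both summands are weakly coercive.

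The Bernardi–Raugel element [14] uses piecewise constant pressures and continuous piecewise linear velocities enriched by normal edge bubbles. It gives an LBB pair on shape-regular triangulations. A normal bubble has zero tangential component on every edge, so its rotation integrates to zero on each triangle.

On a mesh with $N_i$ interior and $N_b$ boundary vertices, the coupling block of $B_1$ therefore has rank at most $2N_i$. By Euler's formula the pressure space has dimension $2N_i+N_b-3$. Hence the matrix of $B_1$ is singular on every mesh with $N_b\ge4$.

## 7. Conclusions

For a weakly coercive form with a stable discretization and no one-way couplings, we characterized the weakly coercive forms that inherit all its stable discretizations. The criterion involves only the continuous forms. For the differential systems of Section 5 and local discretizations, it is a test on the symbols. It identifies the additive decompositions whose subproblems can be discretized by any scheme that is stable for the original problem.

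The results concern asymptotic stability for a whole class of discretizations, so a particular element may remain stable for a summand that fails the test. We have not treated one-way couplings beyond Remark 2. For natural boundary conditions Theorem 1 applies under its assumptions, but we have not derived a symbol test.
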